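\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Bounded trajectories of definable penalty term-based dynamical systems converge in a rotating frame}
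\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine the asymptotic form of the bounded trajectories of the forward-backward penalty system which Bo\c t and Csetnek attached to a constrained variational inequality. The space is $\R^n$, and the operators and parameters are definable in an o-minimal structure, for instance semialgebraic. The problem is feasible, the penalty parameter tends to infinity, and the step size is nonintegrable and obeys the usual upper bound. No condition is imposed on the Fitzpatrick function of the penalty operator. Up to a vanishing error, every bounded trajectory is a constant plus at most $n/2$ mutually orthogonal circular motions, whose angular velocities are definable and do not depend on the trajectory. The constant solves the variational inequality if the operator governing the latter is maximally monotone. For semialgebraic data the logarithmic averages of bounded trajectories converge, and we characterize when the usual ergodic averages do. These results come from a nonautonomous counterpart of the Dafermos--Slemrod theorem, valid for every definable family of maximally monotone operators on $\R^n$.\vspace{1ex}

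\noindent\textbf{Key Words.} dynamical systems, monotone inclusions, penalty schemes, Fitzpatrick function, o-minimal structures, asymptotic integration\vspace{1ex}

\noindent\textbf{AMS subject classification.} 34G25, 47H05, 47J25, 34E10, 03C64

\section{Introduction and preliminaries}\label{sec1}

Penalty methods address, without projecting onto the feasible set, the constrained variational inequality
\begin{equation}\label{vi}
0\in Ax+Dx+N_C(x),
\end{equation}
where $A$ is maximally monotone, $D$ is cocoercive and $C$ is the set of zeros of a $\mu$-cocoercive operator $B$ (see \cite{ac,acp,bc14}). Bo\c t and Csetnek \cite{bc} studied for this purpose the system
\begin{equation}\label{fb}
\dot x(t)+x(t)=J_{\lambda(t)A}\Big(x(t)-\lambda(t)Dx(t)-\lambda(t)\beta(t)Bx(t)\Big)
\end{equation}
in a Hilbert space. They proved that the averages
$$\tilde x(t)=\frac{\int_0^t\lambda(s)x(s)\,ds}{\int_0^t\lambda(s)\,ds}$$
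converge weakly to a solution, provided that \eqref{vi} is solvable, $A+N_C$ is maximally monotone, $\lambda\in L^2\setminus L^1$, $\limsup\lambda\beta<2\mu$ and
\begin{equation}\label{hfitz}
\int_0^{+\infty}\lambda(t)\beta(t)\left[\sup_{u\in C}\varphi_B\Big(u,\frac{p}{\beta(t)}\Big)-\sigma_C\Big(\frac{p}{\beta(t)}\Big)\right]dt<+\infty\quad\forall p\in\ran N_C.
\end{equation}
Here $\varphi_B$ is the Fitzpatrick function of $B$ and $\sigma_C$ is the support function of $C$.

For subdifferentials, condition \eqref{hfitz} originates with Attouch and Czarnecki \cite{ac}. Attouch, Cabot and Czarnecki \cite{acc} extended it to general inclusions $\dot x(t)+M_tx(t)\ni0$, where it requires $M_t$ to approach a limit operator at an integrable rate. Conditions of this kind also underlie recent work such as \cite{bcch,luke,pqs}. They tie the parameters to the growth of $B$ near $C$, which is seldom known. Moreover, for operators that are neither subdifferentials nor strongly monotone, the convergence theorems of \cite{bc,acc} concern the averages only.

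In this paper we describe the trajectories themselves, and we do so without \eqref{hfitz} and without the requirement $\lambda\in L^2$. In exchange we work in $\R^n$, with data that are definable in an o-minimal structure. Under the assumptions of Problem \ref{pb} and (A1)--(A2) below, every bounded trajectory of \eqref{fb} has the form
\begin{equation}\label{nf}
x(t)=c+\sum_{j=1}^m\Big(\cos\theta_j(t)\,a_j+\sin\theta_j(t)\,K_ja_j\Big)+o(1).
\end{equation}
Here $m\le n/2$, the $K_j$ act as rotations by a right angle on mutually orthogonal subspaces, and the derivatives $\dot\theta_j$ are definable. Only $c$ and the vectors $a_j$ depend on the trajectory. If $A+N_C$ is maximally monotone, then $c$ solves \eqref{vi}, and boundedness is automatic when the solution set is nonempty and bounded. The discrete scheme of \cite{bc14} has the same expansion with the same phases. For semialgebraic data, each phase is a finite sum of powers of $t$ plus a multiple of $\log t$, and a purely logarithmic phase is the only possible obstruction to the convergence of $\tilde x$ for a bounded trajectory. These statements form Theorem \ref{main}.

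The expansion \eqref{nf} holds in fact for the bounded solutions of $\dot x+M_tx\ni0$, for \emph{any} definable family of maximally monotone operators on $\R^n$ (Theorem \ref{general}). The family need not be smooth, single-valued or convergent. In the autonomous case, \eqref{nf} with linear phases follows from the theorem of Dafermos and Slemrod \cite{ds}. For linear equations, formulae of this type belong to the classical theory of asymptotic integration \cite{lev,wasow}. We know of no earlier result of this kind for general nonlinear nonautonomous monotone flows. The difficulty is that motions on several time scales can coexist, so that no single limit operator governs the dynamics, and there is no linearization to diagonalize.

We replace eigenvectors by triangles on whose vertices $M_t$ acts almost as an infinitesimal rotation. The main step shows that a nonintegrable defect of such triangles can always be improved. The least possible defect is definable, and therefore it has to be integrable. Several ingredients are borrowed. Comparison with a path of finite length is used in \cite{acom}, and definability serves as a source of bounded variation for nonexpansive maps in \cite{bgv}. Measuring curves by the integral of a Fitzpatrick function comes from the Br\'ezis--Ekeland principle \cite{be,vis}, and detecting frequencies by twisted averages goes back to \cite{ww}.

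The paper is organized as follows. Section \ref{sec2} places \eqref{fb} in the class of tame monotone flows, Section \ref{sec3} proves the expansion for this class, and Section \ref{sec4} returns to the variational inequality.

We collect the notation and the facts that will be needed (see \cite{bauschke}). For a set-valued operator $M$ on a Euclidean space, $\gr M$, $\dom M$ and $\zer M$ are its graph, domain and set of zeros, and $J_M=(\id+M)^{-1}$ is its \emph{resolvent}. By Minty's theorem, the resolvents of maximally monotone operators are exactly the everywhere defined firmly nonexpansive maps. A maximally monotone operator has a closed graph, the closure of its domain is convex, and it has a zero if its domain is bounded. The sum of two such operators is maximally monotone if the domain of one meets the interior of the domain of the other \cite{rock}. A map $M$ is \emph{$\alpha$-cocoercive} if $\la x-y,Mx-My\ra\ge\alpha\|Mx-My\|^2$ for all $x,y$.

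The \emph{Fitzpatrick function} \cite{fitz} of a maximally monotone operator $M$ is
$$\varphi_M(x,v)=\sup_{(y,w)\in\gr M}\{\la x,w\ra+\la y,v\ra-\la y,w\ra\}.$$
One has $\varphi_M(x,v)\ge\la x,v\ra$, with equality exactly on $\gr M$. Taking $y=J_{\kappa M}x$, $w=(x-y)/\kappa$ and letting $\kappa\downarrow0$, one sees that $\varphi_M(x,v)<+\infty$ implies $x\in\ol{\dom M}$.

We fix an o-minimal structure on the real field (see \cite{vdd,vdm}). A map or an operator is \emph{definable} if its graph belongs to the structure. The semialgebraic sets form the smallest example. Another one contains in addition the exponential, the logarithm and all restricted analytic functions. We use three facts.
\begin{itemize}
\item[(O1)] A set described by a first-order formula involving definable sets and real constants is definable.
\item[(O2)] A definable subset of $\R$ that is unbounded above contains a half-line. A definable real function on a half-line is eventually $C^1$ and monotone.
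\item[(O3)] A definable family of nonempty sets has a definable selection.
\end{itemize}

The problem under consideration is the following.

\begin{problem}\label{pb}
Let $A:\R^n\rightrightarrows\R^n$ be maximally monotone, and let $D,B:\R^n\to\R^n$ be cocoercive with constants $\eta>0$ and $\mu>0$, respectively. Suppose that $A,D,B$ are definable and that $C=\zer B$ meets $\dom A$. Find $x$ satisfying \eqref{vi}.
\end{problem}

\section{The penalty term-based system as a tame monotone flow}\label{sec2}

We study \eqref{fb} under the following hypotheses:
\begin{itemize}
\item[(A1)] $\lambda,\beta:[0,+\infty)\to(0,+\infty)$ are continuous and definable;
\item[(A2)] $\lim_{t\to+\infty}\beta(t)=+\infty$, $\limsup_{t\to+\infty}\lambda(t)\beta(t)<2\mu$ and $\int_0^{+\infty}\lambda(t)\,dt=+\infty$.
\end{itemize}
The system can be written as $\dot x+M_tx=0$, where
\begin{equation}\label{Mfb}
M_t=\id-T_t,\qquad T_t=J_{\lambda(t)A}\circ\big(\id-\lambda(t)D-\lambda(t)\beta(t)B\big).
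\end{equation}
By the Cauchy--Lipschitz theorem (see \cite[Section 2]{bc}), exactly one trajectory on $[0,+\infty)$ passes through a given point at a given time. Hypothesis (A2) gives $\lambda(t)\to0$, and $\lambda D+\lambda\beta B$ is cocoercive with constant $(\lambda/\eta+\lambda\beta/\mu)^{-1}$. For large $t$, the maps $T_t$ are therefore averaged with a common constant \cite[Chapter 4]{bauschke}. Equivalently, there is $\alpha>1/2$ such that
\begin{equation}\label{coco}
M_t\text{ is $\alpha$-cocoercive for all large }t.
\end{equation}

From now on, functions of $t$ need only be defined on some half-line. Relations between them are meant for almost every large $t$, and \emph{integrable} means absolutely integrable on some half-line. We usually omit the argument $t$.

\begin{definition}
A \emph{clock} is a nondecreasing, locally absolutely continuous function $s$ with $s(t)\to+\infty$. Given a clock, a map is \emph{tame} if it has the form $t\mapsto g(s(t))$ with $g$ definable. A \emph{tame family} is a family $M_t=\mathsf M_{s(t)}$ of maximally monotone operators such that $\{(s,x,v):v\in\mathsf M_sx\}$ is definable. A \emph{solution} of
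\begin{equation}\label{flow}
\dot x(t)+M_tx(t)\ni0
\end{equation}
is a locally absolutely continuous curve on a half-line that satisfies \eqref{flow} almost everywhere. We denote by $\Gamma$ the set of positive tame functions that are not integrable.
\end{definition}

\begin{remark}
(a) By (O2), a tame real function is eventually monotone and of constant sign. A bounded tame map $g$ has a limit, denoted by $g_\infty$, and $\dot g$ is integrable. If $g$ is tame and $\eps\in\Gamma$, then either $g=O(\eps)$ or $|g|/\eps\to+\infty$. If $g$ is moreover integrable, then $g=o(\eps)$.

(b) The family \eqref{Mfb} is tame for the clock $s(t)=t$. The family $A+\beta(t)B$ of \cite{ac,acc}, when maximally monotone with $A,B$ definable, is tame for the clock $s=\beta$. In this second case $\beta$ need not be definable.
\end{remark}

\begin{lemma}\label{limit}
Let $(N_t)$ be a tame family such that $J_{N_t}0$ is bounded, which holds in particular if the graphs contain a bounded curve. Then the limits of the bounded tame curves $(y(t),w(t))\in\gr N_t$ form the graph of a maximally monotone operator, denoted by $\lim N_t$.
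\end{lemma}

\begin{proof}
For every $p$ the curve $J_{N_t}p$ is tame and bounded, hence convergent. The limit map is firmly nonexpansive, so it equals $J_N$ for a maximally monotone $N$. A point $(y,w)\in\gr N$ is the limit of $(J_{N_t}p,\,p-J_{N_t}p)$ with $p=y+w$. Conversely, the identity $y(t)=J_{N_t}(y(t)+w(t))$ passes to the limit, because the resolvents are nonexpansive.
\end{proof}

We call \emph{anchor} of a tame family $(M_t)$ a tame curve $(z(t),u(t))\in\gr M_t$ with $z$ bounded and $u$ integrable.

\begin{lemma}\label{anchor}
If a tame family $(M_t)$ has an anchor, then all solutions of \eqref{flow} are bounded. An anchor exists in each of the following cases:
\begin{itemize}
\item[(i)] \eqref{flow} has a bounded solution;
\item[(ii)] for some $\eps\in\Gamma$, the operator $\lim M_t/\eps$ exists in the sense of Lemma \ref{limit} and has a nonempty bounded set of zeros.
\end{itemize}
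\end{lemma}

\begin{proof}
Monotonicity gives $\frac{d}{dt}\|x-z\|\le\|u\|+\|\dot z\|$, which proves the first claim.

Let $\rho>0$ bound the solution in case (i), and the set of zeros in case (ii). Let $Q$ be the closed ball of radius $\rho+1$ about the origin. For large $t$, $\dom M_t$ meets the interior of $Q$, by (O2) in case (i) and by Lemma \ref{limit} in case (ii). Hence $M_t+N_Q$ has a zero. By (O3) there are tame $z\in Q$ and $\kappa\ge0$ with $-\kappa z\in M_tz$, and with $\|z\|=\rho+1$ whenever $\kappa>0$.

In case (i),
$$\frac12\frac{d}{dt}\|x-z\|^2\le\kappa\la z,x-z\ra+\|\dot z\|\|x-z\|\le-(\rho+1)\kappa+(2\rho+1)\|\dot z\|.$$
Thus $\kappa$ is integrable and $(z,-\kappa z)$ is an anchor.

In case (ii), take a tame curve $(y,w)\in\gr(M_t/\eps)$ with $w\to0$ and $\|y_\infty\|\le\rho$. By monotonicity, $(\kappa/\eps)\la z,z-y\ra\le\|w\|\|z-y\|\to0$. If $\kappa$ were eventually positive, this would give $\kappa/\eps\to0$, and $z_\infty$ would be a zero of $\lim M_t/\eps$ of norm $\rho+1$. So $\kappa=0$ eventually, and $(z,0)$ is an anchor.
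\end{proof}

\begin{proposition}\label{ident}
In the setting of Problem \ref{pb}, assume {\rm(A1)--(A2)} and let $M_t$ be given by \eqref{Mfb}. Then $\mathcal A=\lim M_t/\lambda$ exists, $\dom\mathcal A\subseteq C$, and $\mathcal A$ extends $A+D+N_C$. If $A+N_C$ is maximally monotone, then $\mathcal A=A+D+N_C$.
\end{proposition}

\begin{proof}
Let $z\in C$ and $v\in Az$. If $w=M_tx/\lambda$, then $w-Dx-\beta Bx\in A(x-\lambda w)$. The monotonicity of $A$, the cocoercivity of $B$ and $D$, and Young's inequality give
\begin{align*}
\la w-v-Dz,x-\lambda w-z\ra&\ge\la\beta Bx+Dx-Dz,x-z-\lambda w\ra\\
&\ge\frac{\beta\mu}{2}\|Bx\|^2-\lambda^2\Big(\frac{\beta}{2\mu}+\frac1{4\eta}\Big)\|w\|^2.
\end{align*}
For large $t$ we have $\lambda\beta/(2\mu)+\lambda/(4\eta)\le1$, and so
\begin{equation}\label{basic}
\la w-v-Dz,x-z\ra+\lambda\la v+Dz,w\ra\ge\frac{\beta\mu}{2}\|Bx\|^2.
\end{equation}
For $x=J_{M_t/\lambda}0$ one has $w=-x$, and \eqref{basic} shows that $x$ is bounded. Hence $\mathcal A$ exists.

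Now apply \eqref{basic} along a bounded tame curve $(x,w)\in\gr(M_t/\lambda)$. Since $\beta\to+\infty$, we get $x_\infty\in C$, and then $\la w_\infty-v-Dz-p,x_\infty-z\ra\ge0$ for every $p\in N_C(z)$. By maximality, $v+Dz+p\in\mathcal Az$. The last assertion follows because $A+D+N_C$ is maximally monotone whenever $A+N_C$ is.
\end{proof}

\section{Convergence of the trajectories in a rotating frame}\label{sec3}

Up to and including Proposition \ref{adm}, $(M_t)$ is a tame family on $\R^n$ which is \emph{normalized}, meaning that $0\in M_t0$. In particular, $\la y,w\ra\ge0$ on $\gr M_t$ and $\varphi_{M_t}\ge0$. The general case will be reduced to this one by subtracting an anchor. In order to cover discrete schemes too, we work with a class of curves larger than that of the solutions.

\begin{definition}
A bounded, locally absolutely continuous curve $x$ is \emph{admissible} if there is a measurable $v$ such that $f=\dot x+v$ is integrable and $\varphi_{M_t}(x,v)$ is bounded above by an integrable function $e$. Thus $e\ge0$ and
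\begin{equation}\label{star}
\la x,w\ra+\la v,y\ra\le e+\la y,w\ra\quad\forall(y,w)\in\gr M_t.
\end{equation}
A locally integrable function is \emph{negligible} if it has a bounded primitive.
\end{definition}

Let $x$ be admissible. Since $\frac12\frac d{dt}\|x\|^2=\la x,f\ra-\la x,v\ra\ge\la x,f\ra-e$ and $x$ is bounded,
\begin{equation}\label{norm}
\lim_{t\to+\infty}\|x(t)\|\ \text{ exists}.
\end{equation}
For every bounded tame curve $y$,
\begin{equation}\label{negl}
\la v,y\ra=-\frac d{dt}\la x,y\ra+\la x,\dot y\ra+\la f,y\ra\ \text{ is negligible}.
\end{equation}
We also note that, for $\chi$ negligible and $h$ tame, hence monotone, an integration by parts gives
\begin{equation}\label{abel}
\int^Th\chi\,dt=O\big(1+|h(T)|\big)\quad\text{as }T\to+\infty.
\end{equation}

The first lemma provides one averaging procedure which is adapted to all the time scales in $\Gamma$ at once.

\begin{lemma}\label{mean}
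There are a vector space $\mathcal L$ of locally integrable real functions and a linear functional $\mm:\mathcal L\to\R$ with the following properties.
\begin{itemize}
\item[(i)] Every bounded measurable $g$ belongs to $\mathcal L$, and $\liminf g\le\mm(g)\le\limsup g$.
\item[(ii)] If $g\in\mathcal L$ and $h$ is bounded and measurable, then $hg\in\mathcal L$. If moreover $h\to0$, then $\mm(hg)=0$.
\item[(iii)] Let $\eps\in\Gamma$ and let $\chi$ be negligible. A measurable $g$ with $\eps|g|\le L\eps+\chi$, for a constant $L$, belongs to $\mathcal L$. If $g\in\mathcal L$ and $\eps g\le\chi$, then $\mm(g)\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
Any two elements of $\Gamma$ are eventually comparable. For locally integrable $g$ put
$$\mathfrak p(g)=\inf_{\gamma_0\in\Gamma}\ \sup_{\gamma\in\Gamma,\ \gamma\le\gamma_0}\ \limsup_{T\to+\infty}\frac{\int^T\gamma g\,dt}{\int^T\gamma\,dt}.$$
The lower limit of integration is irrelevant. The functional $\mathfrak p$ is monotone, and it is finite and sublinear on the vector space $\mathcal L=\{g:\mathfrak p(|g|)<+\infty\}$. The Hahn--Banach theorem gives a linear $\mm$ with $-\mathfrak p(-g)\le\mm(g)\le\mathfrak p(g)$ on $\mathcal L$, which implies (i) and (ii). If $\gamma\le\eps$, then $\int^T(\gamma/\eps)\chi\,dt$ is bounded by \eqref{abel}. Hence $\mathfrak p(L+\chi/\eps)=L$ for every constant $L$, and (iii) follows.
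\end{proof}

We apply $\mm$ componentwise to complex, vector and matrix valued functions.

Next we introduce the substitute for eigenvectors. For $Z,U\in\C^n$ let $Z\cdot U=\sum_lZ_lU_l$. Orthogonality in $\C^n$ refers to the Hermitian product $Z\cdot\ol U$. On the real space $\mathcal X=\R^n\times\C^n$ we use the inner product and the skew-symmetric operator
$$\la(a,Z),(b,U)\ra=\la a,b\ra+\re(Z\cdot\ol U),\qquad S(a,Z)=(0,iZ).$$
Let $\xi=e^{2\pi i/3}$. The \emph{vertices} of $Y=(a,Z)$ are the points $Y^k=a+\sqrt2\re(\xi^kZ)$, $k\in\mathbb Z/3\mathbb Z$. They identify $\mathcal X$ with $(\R^n)^3$, and
\begin{equation}\label{fourier}
a=\frac13\sum_kY^k,\qquad Z=\frac{\sqrt2}{3}\sum_k\xi^{-k}Y^k,\qquad\la Y,W\ra=\frac13\sum_k\la Y^k,W^k\ra.
\end{equation}
The points $Y_\pm=(a,\xi^{\pm1}Z)$ have the vertices $Y^{k\pm1}$ and satisfy
\begin{equation}\label{turn}
\la SY,Y_\pm-Y\ra=\pm\frac{\sqrt3}{2}\|Z\|^2.
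\end{equation}
We write $W\in\widehat M_tY$ if $W^k\in M_tY^k$ for all $k$. By \eqref{fourier}, $\widehat M_t$ is maximally monotone on $\mathcal X$.

\begin{definition}
A \emph{rotating triangle} is a tame triple $(Y,W,\omega)$, with $Y=(a,Z)$ bounded, $W\in\widehat M_tY$ and $\omega$ real. We call $\omega$ its \emph{frequency}, $Z_\infty$ its \emph{limit vector}, and $\Delta=\|W-\omega SY\|$ its \emph{defect}.
\end{definition}

For example, if $M_t$ is linear and $Z$ is a tame unit eigenvector with eigenvalue $i\omega$, then $Y=(0,Z)$ gives a rotating triangle with zero defect.

\begin{lemma}\label{tri}
Let $(Y,W,\omega)$ and $(Y',W',\omega')$ be rotating triangles, with $Y=(a,Z)$, $Y'=(a',Z')$ and defects $\Delta,\Delta'$.
\begin{itemize}
\item[(i)] Both $\sum_{k,l}\la Y^k-Y'^l,W^k-W'^l\ra$ and $|\omega-\omega'|\,|Z\cdot\ol{Z'}|$ are $O(\Delta+\Delta')$.
\item[(ii)] If $x$ is admissible and $\zeta=x\cdot Z$, then $|\dot\zeta-i\omega\zeta|\le L\Delta+\chi$ for a constant $L$ and a negligible function $\chi$.
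\end{itemize}
\end{lemma}

\begin{proof}
Write $W=(b,U)$ and $W'=(b',U')$. We have $\|b\|\le\Delta$, $\|U-i\omega Z\|\le\Delta$ and, since $S$ is skew-symmetric, $|\la Y,W\ra|\le\|Y\|\Delta$. The same holds for the second triangle.

(i) The numbers $g_{kl}=\la Y^k-Y'^l,W^k-W'^l\ra$ are nonnegative, and \eqref{fourier} gives
\begin{align*}
\frac19\sum_{k,l}g_{kl}&=\la Y,W\ra+\la Y',W'\ra-\la a,b'\ra-\la a',b\ra=O(\Delta+\Delta'),\\
\frac29\sum_{k,l}\xi^{l-k}g_{kl}&=-Z\cdot\ol{U'}-U\cdot\ol{Z'}=-i(\omega-\omega')Z\cdot\ol{Z'}+O(\Delta+\Delta').
\end{align*}
The modulus of the second expression is at most twice the first.

(ii) Put $c_k=\la Y^k,W^k\ra$ and $g_k=e+c_k-\la x,W^k\ra-\la v,Y^k\ra$. The $c_k$ are nonnegative and their sum is $O(\Delta)$. The $g_k$ are nonnegative by \eqref{star}, and
$$\frac13\sum_kg_k=e-\la v,a\ra+\la Y,W\ra-\la x,b\ra=e-\la v,a\ra+O(\Delta).$$
By \eqref{fourier},
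$$|x\cdot U+v\cdot Z|=\frac{\sqrt2}3\Big|\sum_k\xi^{-k}(c_k-g_k)\Big|\le\sqrt2\big(e-\la v,a\ra\big)+O(\Delta).$$
Finally,
$$\dot\zeta-i\omega\zeta=-(x\cdot U+v\cdot Z)+x\cdot(U-i\omega Z)+f\cdot Z+x\cdot\dot Z.$$
The last two terms are integrable, and the claim follows from \eqref{negl}.
\end{proof}

We can now construct the frame. For tame $\omega$, let $F_\omega\subseteq\C^n$ be the complex span of the limit vectors of the rotating triangles with frequency $\omega$ and integrable defect. If $\omega-\omega'$ is integrable, then $F_\omega=F_{\omega'}$. Otherwise $F_\omega\perp F_{\omega'}$, by Lemma \ref{tri}(i). Exchanging the vertices with indices $1$ and $2$ shows that $F_{-\omega}$ is the complex conjugate of $F_\omega$. The sum of all these spaces is therefore an orthogonal sum
$$\mathbf F=F_0\oplus\bigoplus_{j=1}^m\big(F_{\omega_j}\oplus F_{-\omega_j}\big),\qquad 0\le m\le n/2,$$
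where $F_{\omega_j}\ne\{0\}$, $\omega_j\in\Gamma$, and $\omega_j-\omega_l$ is not integrable for $j\ne l$.

Let $P_j$ be the orthogonal projection onto $F_{-\omega_j}$ and put $K_j=i(P_j-\ol{P_j})$. The $K_j$ are nonzero real matrices with
\begin{equation}\label{K}
K_j^{\top}=-K_j,\qquad K_j^3=-K_j,\qquad K_jK_l=0\ \ (j\ne l).
\end{equation}
Let $\theta_j$ be a primitive of $\omega_j$ and define the rotations
\begin{equation}\label{R}
R(t)=\exp\Big(\sum_{j=1}^m\theta_j(t)K_j\Big).
\end{equation}

Let $x$ be admissible. By Lemma \ref{tri}(ii), $\dot\zeta-i\omega\zeta$ is integrable for every triangle with integrable defect. Hence $e^{-i\theta}x\cdot Z$ converges whenever $Z\in F_\omega$ and $\dot\theta=\omega$. Denoting by $P$ the orthogonal projection onto $\mathbf F$, we obtain that
\begin{equation}\label{Pconv}
R(t)^{-1}Px(t)\ \text{ converges as }t\to+\infty.
\end{equation}

It remains to prove that $x-Px\to0$, in other words that there are enough triangles with integrable defect. Fix an admissible curve $x$ and $\rho>0$ with $\|x\|\le\rho$, and put
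$$\bar x=\mm(x),\qquad\Sigma=\mm(xx^{\top}),\qquad E=\Sigma(\C^n).$$
The matrix $\Sigma$ is real, symmetric and positive semidefinite. In the next two lemmas we suppose that $\Sigma\neq0$. We denote by $\sigma_0$ its least positive eigenvalue and set $\delta=\sigma_0/(3\rho)$. It is essential that $\delta$ does not depend on the functions $\eps$ and $\omega$ below.

\begin{lemma}\label{refine}
Let $\eps\in\Gamma$ and let $\omega$ be tame. Let $G$ be the complex span of the limit vectors of the rotating triangles with frequency $\omega$ and defect $O(\eps)$. Then $\Sigma G\subseteq G$. Moreover, $\Sigma G$ has an orthonormal basis such that, for each of its vectors $h$, some rotating triangle with defect $o(\eps)$ satisfies $Y_\infty=(\bar x/2,\delta h)$.
\end{lemma}

\begin{proof}
Choose a basis of $G$ consisting of limit vectors, apply Lemma \ref{tri}(ii) to the corresponding triangles, and extend by linearity. This assigns to each $Z\in G$, in a complex linear way, functions $\zeta_Z$ and $r_Z$ with
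$$\zeta_Z-x\cdot Z\to0,\qquad\dot\zeta_Z=i\omega\zeta_Z+r_Z,\qquad|r_Z|/\eps\in\mathcal L,$$
the last property by Lemma \ref{mean}(iii). Let $\Lambda Z$ be the orthogonal projection of $\mm(r_Zx/\eps)$ onto $G$. The function $2\re(r_Z\ol{\zeta_Z})=\frac d{dt}|\zeta_Z|^2$ is negligible, so Lemma \ref{mean} gives
$$\re(\Lambda Z\cdot\ol Z)=\mm\big(\re(r_Z\ol{\zeta_Z})/\eps\big)=0.$$
Thus $\Lambda:G\to G$ is skew-Hermitian.

By Lemma \ref{limit}, the maximally monotone operator $N=\lim(\widehat M_t-\omega S)/\eps$ exists, and $0\in N0$. Every point of $\gr N$ is the limit of a bounded tame curve $(Y,Q)$ with
$$W:=\omega SY+\eps Q\in\widehat M_tY.$$
In particular $\dom N\subseteq\R^n\times G$. We claim that
\begin{equation}\label{key}
\varphi_N\big((\bar x/2,\Sigma Z),(0,\Lambda Z)\big)\le0\quad\text{for all }Z\in G\text{ with }\|Z\|\le\frac1{3\rho}.
\end{equation}
To see this, put $X=(x/2,\zeta_Zx)$ and $V=(v/2,\zeta_Zv)$. Their vertices are $\alpha_kx$ and $\alpha_kv$, where $\alpha_k=\frac12+\sqrt2\re(\xi^k\zeta_Z)$. Since $\limsup|\zeta_Z|\le1/3<1/(2\sqrt2)$, we have $\alpha_k\in[0,1]$ for large $t$. Let $(Y,Q)$ and $W$ be as above. Apply \eqref{star} to $(Y^k,W^k)$ and multiply its left-hand side by $\alpha_k$. This is allowed because the right-hand side is nonnegative. Averaging over $k$, we find
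$$\la X,W\ra+\la V,Y\ra\le e+\la Y,W\ra,$$
that is,
$$\eps\la X,Q\ra+\la V-\omega SX,Y\ra\le e+\eps\la Y,Q\ra.$$
Now $V-\omega SX=-\dot X+(f/2,\zeta_Zf)+(0,r_Zx)$. Therefore
$$\eps\Big[\la X,Q\ra+\big\la(0,r_Zx/\eps),Y\big\ra-\la Y,Q\ra\Big]\le e+\la\dot X,Y\ra-\big\la(f/2,\zeta_Zf),Y\big\ra.$$
The right-hand side is negligible, since $X,Y$ are bounded and $e,f,\dot Y$ are integrable. We apply Lemma \ref{mean} to the bracket. As $\mm(X)=(\bar x/2,\Sigma Z)$ and $Y_\infty\in\R^n\times G$, the result is
\begin{equation}\label{key2}
\big\la(\bar x/2,\Sigma Z),Q_\infty\big\ra+\big\la(0,\Lambda Z),Y_\infty\big\ra-\la Y_\infty,Q_\infty\ra\le0,
\end{equation}
which proves \eqref{key}.

Since $0\in N0$ and $\dom N\subseteq\R^n\times G$, maximality gives $(0,U)\in N0$ for every $U\in G^\perp$. Inserting these points in \eqref{key2}, we obtain $\Sigma G\subseteq G$.

The Fitzpatrick function dominates the inner product. Hence \eqref{key} implies $\re(\Sigma Z\cdot\ol{\Lambda Z})\le0$, and by homogeneity this holds on all of $G$. In other words, the Hermitian operator $\Sigma\Lambda-\Lambda\Sigma$ on $G$ is negative semidefinite. Its trace is zero, so it vanishes. Consequently $\re(\Sigma Z\cdot\ol{\Lambda Z})=0$, the Fitzpatrick function in \eqref{key} equals the inner product, and
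\begin{equation}\label{ingraph}
(0,\Lambda Z)\in N(\bar x/2,\Sigma Z)\quad\text{for all }Z\in G\text{ with }\|Z\|\le\frac1{3\rho}.
\end{equation}

As $\Sigma$ and $\Lambda$ commute on $G$, the space $\Sigma G$ has an orthonormal basis of common eigenvectors. Let $h$ be one of them, so that $\Sigma h=\sigma h$ and $\Lambda h=i\nu\sigma h$ with $\sigma\ge\sigma_0$ and $\nu\in\R$. For $Z=\delta h/\sigma$, relation \eqref{ingraph} reads $\nu SY_*\in NY_*$, where $Y_*=(\bar x/2,\delta h)$. Take a tame curve $(Y,Q)$ as above that converges to $(Y_*,\nu SY_*)$. Then $(Y,W,\omega+\nu\eps)$ is a rotating triangle with defect $\eps\|Q-\nu SY\|=o(\eps)$.
\end{proof}

\begin{lemma}\label{complete}
One has $E\subseteq\mathbf F$.
\end{lemma}

\begin{proof}
Let $d=\dim_\C E$ and $0<\tau<\delta/\sqrt d$. Let $\mathcal B$ be the set of all $(Y_1,\dots,Y_d)\in\mathcal X^d$ for which there is an orthonormal basis $h_1,\dots,h_d$ of $E$ with $\|Y_l-(\bar x/2,\delta h_l)\|\le\tau$ for every $l$. This set is compact and semialgebraic. Define
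\begin{equation}\label{best}
\eps(t)=\inf\Big\{\max_{l}\|W_l-\nu_lSY_l\|:\ (Y_1,\dots,Y_d)\in\mathcal B,\ W_l\in\widehat M_tY_l,\ \nu_l\in\R\Big\}.
\end{equation}

(a) \emph{The infimum is finite for large $t$.} The set $\mathcal K=\{y:\dist(y,\dom M_t)\to0\}$ is closed and convex, and it contains $0$. It also contains every cluster point $y$ of $x$. Indeed, $x(t)\in\ol{\dom M_t}$ for almost every $t$, and the tame function $\dist(y,\dom M_t)$ has a limit.

Given a unit vector $h\in E$, choose $Z\in E$ with $\Sigma Z=\delta h$, so that $\|Z\|\le1/(3\rho)$. The vertices of $(\bar x/2,\delta h)$ are the points $\mm(\alpha_kx)$, where $\alpha_k=\frac12+\sqrt2\re(\xi^kx\cdot Z)\in[0,1]$. All cluster points of $\alpha_kx$ lie in $\mathcal K$. By Lemma \ref{mean}(i) and separation, so does $\mm(\alpha_kx)$. Hence the distance from $(\bar x/2,\delta h)$ to $\dom\widehat M_t$ tends to zero, which proves (a).

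(b) \emph{The infimum is attained.} Fix $t$ and a minimizing sequence, and consider one index $l$. We may assume that $Y_l$ converges along the sequence to some $Y=(a,Z)$. Here $Z\ne0$, because $\tau<\delta$. Suppose that $\nu_l\to\pm\infty$ along a subsequence. Then $W_l/|\nu_l|\to\pm SY$, and monotonicity gives $\pm\la SY,Y'-Y\ra\le0$ for every $Y'$ in the closure of $\dom\widehat M_t$. This closure is invariant under permutations of the vertices, so it contains $Y_\pm$, in contradiction with \eqref{turn}. Thus $\nu_l$ and $W_l$ stay bounded, and (b) follows from the closedness of the graph.

By (O1) and (O3), $\eps$ is tame and there are rotating triangles $(Y_l,W_l,\nu_l)$, $l=1,\dots,d$, which realize \eqref{best}. Since $\mathcal B$ is compact, their limit vectors $Z_l$ satisfy
\begin{equation}\label{near}
\|Z_l-\delta h_l\|\le\tau
\end{equation}
for some orthonormal basis $(h_l)$ of $E$. As $\sqrt d\,\tau<\delta$, the projections of the $Z_l$ onto $E$ form a basis of $E$. Hence the vectors $\Sigma Z_l$ span $E$.

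(c) \emph{The function $\eps$ is integrable.} Otherwise $\eps\in\Gamma$. Let $G_l$ be the space of Lemma \ref{refine} for $\eps$ and the frequency $\nu_l$. It contains $Z_l$. If $\nu_l-\nu_{l'}=O(\eps)$, then $G_l=G_{l'}$. If not, then $|\nu_l-\nu_{l'}|/\eps\to+\infty$, and $G_l\perp G_{l'}$ by Lemma \ref{tri}(i). So $E$ is the orthogonal sum of the distinct spaces among the $\Sigma G_l\subseteq G_l$.

Lemma \ref{refine} now provides an orthonormal basis $h_1',\dots,h_d'$ of $E$ and rotating triangles with defects $o(\eps)$ which converge to $(\bar x/2,\delta h_l')$. For large $t$ they compete in \eqref{best}. This gives $\eps=o(\eps)$, a contradiction.

By (c), every $Z_l$ belongs to $\mathbf F$. In view of \eqref{near}, the restriction of $\id-P$ to $E$ has norm at most $\sqrt d\,\tau/\delta$. We conclude by letting $\tau\downarrow0$.
\end{proof}

\begin{proposition}\label{adm}
Let $(M_t)$ be a normalized tame family and let $x$ be admissible. Then $R(t)^{-1}x(t)$ converges, and $x$ has the form \eqref{nf} with $a_j\in\ran K_j$. The constant $c$ is a zero of $\lim M_t/\eps$ for every $\eps\in\Gamma$.
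\end{proposition}

\begin{proof}
By \eqref{norm} and \eqref{Pconv}, the function $\|x-Px\|^2=\|x\|^2-\|Px\|^2$ has a limit. This limit equals its mean $\tr((\id-P)\Sigma)$, which is zero, trivially if $\Sigma=0$ and by Lemma \ref{complete} otherwise. Thus $R(t)^{-1}x(t)$ converges to some $x_*$. By \eqref{K}, this gives \eqref{nf} with $a_j=-K_j^2x_*$ and $c=x_*-\sum_ja_j$.

The functions $\omega_j\cos\theta_j$ and $\omega_j\sin\theta_j$ are negligible, so $c=\mm(x)$ by Lemma \ref{mean}. Let $(y,w)\in\gr(M_t/\eps)$ be a bounded tame curve. Inequality \eqref{star} gives $\eps\la x-y,w\ra\le e-\la v,y\ra$. By \eqref{negl} and Lemma \ref{mean}, $\la c-y_\infty,w_\infty\ra\le0$. The last assertion follows from the maximality of $\lim M_t/\eps$.
\end{proof}

We now drop the normalization.

\begin{theorem}\label{general}
Let $(M_t)$ be a tame family of maximally monotone operators on $\R^n$, and suppose that \eqref{flow} has a bounded solution. Then there are $z_\infty\in\R^n$, an integer $0\le m\le n/2$, nonzero real matrices $K_1,\dots,K_m$ satisfying \eqref{K}, and functions $\omega_1,\dots,\omega_m\in\Gamma$ with nonintegrable pairwise differences, with the following property. If $\dot\theta_j=\omega_j$ and $R$ is given by \eqref{R}, then for every solution $x$:
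\begin{itemize}
\item[(i)] $R(t)^{-1}(x(t)-z_\infty)$ converges, and $x$ has the form \eqref{nf} with $a_j\in\ran K_j$;
\item[(ii)] for every $\eps\in\Gamma$ the operator $\lim M_t/\eps$ exists, and $c$ is one of its zeros;
\item[(iii)] if $\gamma\in\Gamma$ and $\gamma=O(\omega_j)$ for all $j$, then $\int^T\gamma x\,dt\big/\int^T\gamma\,dt\to c$ as $T\to+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{anchor} there is an anchor $(z,u)$, and all solutions are bounded. The family
\begin{equation}\label{M0}
M_t^0y=M_t(z(t)+y)-u(t)
\end{equation}
is tame and normalized. Let $K_j$ and $\omega_j$ be constructed from it.

For a solution $x$, put $y=x-z$ and $v=-\dot x-u\in M_t^0y$. Then $\dot y+v=-\dot z-u$ is integrable, and
$$0\le\varphi_{M_t^0}(y,v)=\la y,v\ra=-\frac12\frac d{dt}\|y\|^2-\la y,\dot z+u\ra$$
is integrable too. So $y$ is admissible, and Proposition \ref{adm} gives (i). Since $u=o(\eps)$, the operator $\lim M_t/\eps$ exists and is the translate of $\lim M^0_t/\eps$ by $z_\infty$. This gives (ii). For (iii), write $\gamma e^{i\theta_j}=(\gamma/\omega_j)\,\omega_je^{i\theta_j}$. By \eqref{abel}, this function has a bounded primitive.
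\end{proof}

\section{Asymptotics of the penalty term-based trajectories}\label{sec4}

We first apply Theorem \ref{general} to the multiscale flow of \cite{ac,acc}. Here the penalty operator may be merely monotone and the penalty parameter may grow at any rate.

\begin{theorem}\label{multi}
Let $A,B:\R^n\rightrightarrows\R^n$ be definable and maximally monotone, with $\dom A=\R^n$ and $C=\zer B\ne\emptyset$. Let $\beta$ be nondecreasing and locally absolutely continuous, with $\beta(t)\to+\infty$. Then every bounded solution of
$$\dot x(t)+Ax(t)+\beta(t)Bx(t)\ni0$$
has the form \eqref{nf}, where $c\in\zer(A+N_C)$ and each $\dot\theta_j$ is a definable function of $\beta$. If $\zer(A+N_C)$ is nonempty and bounded, then all solutions are bounded.
\end{theorem}

\begin{proof}
The family $M_t=A+\beta B$ is tame for the clock $\beta$. Its graphs contain every pair $(z,v)$ with $z\in C$ and $v\in Az$, so $\lim M_t$ exists and its graph contains these pairs. Let $(y,w)\in\gr M_t$ be a bounded tame curve. Since $A$ is everywhere defined, it is locally bounded, and therefore $By$ contains a vector of norm $O(1/\beta)$. Hence $y_\infty\in C$. By maximality, $\lim M_t$ extends $A+N_C$. The latter is maximally monotone, so the two operators coincide. Now apply Theorem \ref{general} and Lemma \ref{anchor} with $\eps=1$.
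\end{proof}

We come to the main result on the system \eqref{fb}.

\begin{theorem}\label{main}
In the setting of Problem \ref{pb}, assume {\rm(A1)--(A2)} and suppose that \eqref{fb} has a bounded trajectory. The latter holds if $A+N_C$ is maximally monotone and $\zer(A+D+N_C)$ is nonempty and bounded. Then there are $0\le m\le n/2$, nonzero real matrices $K_j$ satisfying \eqref{K}, and phases $\theta_j$ whose derivatives are positive, definable and nonintegrable, such that the following statements hold.
\begin{itemize}
\item[(i)] Every trajectory of \eqref{fb} has the form \eqref{nf} with $a_j\in\ran K_j$.
\item[(ii)] The constant $c$ belongs to $C$ and is a zero of the maximally monotone extension $\mathcal A$ of $A+D+N_C$ from Proposition \ref{ident}. If $A+N_C$ is maximally monotone, then $c$ solves \eqref{vi}.
\item[(iii)] Statements {\rm(i)} and {\rm(ii)} hold, with the same $K_j$ and $\theta_j$ and with $t=k$, for every sequence generated by
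$$x_{k+1}=J_{\lambda(k)A}\big(x_k-\lambda(k)Dx_k-\lambda(k)\beta(k)Bx_k\big).$$
\item[(iv)] For every $j$, some trajectory has $a_j\ne0$. Hence all trajectories converge if and only if $m=0$. This is the case when $A$ is a subdifferential and $D,B$ are gradients.
\item[(v)] Suppose that $A,D,B,\lambda,\beta$ are semialgebraic, so that $\lambda(t)\sim\lambda_0t^{-q}$ with $\lambda_0>0$ and $0<q\le1$. Then one can take $\theta_j(t)=\pi_j(t)+\kappa_j\log t$, where $\pi_j$ is a finite linear combination of positive rational powers of $t$. Every trajectory satisfies
$$\lim_{T\to+\infty}\frac1{\log T}\int_1^Tx(t)\,\frac{dt}t=c.$$
If $q=1$, then $\tilde x(t)\to c$. If $q<1$, then $\tilde x(t)$ converges if and only if $a_j=0$ for every $j$ with $\pi_j=0$, and in that case its limit is $c$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the family \eqref{Mfb} with the clock $s(t)=t$, so that $\lambda\in\Gamma$. The sufficient condition for boundedness follows from Proposition \ref{ident} and Lemma \ref{anchor}. Statements (i) and (ii) follow from Theorem \ref{general} and Proposition \ref{ident}. Below, $(z,u)$ is the anchor used in that theorem and $M_t^0$ is given by \eqref{M0}. By \eqref{coco}, $M_t^0$ is $\alpha$-cocoercive with $\alpha>1/2$, and hence $2$-Lipschitz continuous.

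(iii) Put $y_k=x_k-z(k)$ and $v_k=M_k^0y_k$. Then $y_{k+1}=y_k-v_k+f_k$, where $f_k=z(k)-z(k+1)-u(k)$. The sequence $(\|f_k\|)$ is summable, because $\dot z$ is integrable and $\|u\|$ is monotone and integrable. Moreover,
$$\|y_k-v_k\|^2\le\|y_k\|^2-(2-1/\alpha)\la y_k,v_k\ra,\qquad\alpha\|v_k\|^2\le\la y_k,v_k\ra.$$
It follows that $\|y_k\|\le\rho$ for some $\rho$, and that $\la y_k,v_k\ra$ and $\|y_{k+1}-y_k\|^2$ are summable.

Next we control the variation of the operators. Let
$$g(t)=\sup\{\|M^0_{t'}p-M^0_tp\|:\ t\le t'\le t+1,\ \|p\|\le\rho\}.$$
Choose definable $t'=t'(t)$ and $p=p(t)$ which realize at least half of this supremum. The curves $p(t)$ and $w(t)=M_t^0p(t)$ are tame and bounded, and
$$\tfrac12g(t)\le\|M^0_{t'}p(t)-M^0_{t'}p(t')\|+\|w(t')-w(t)\|\le\int_t^{t+1}\big(2\|\dot p\|+\|\dot w\|\big).$$
Therefore $(g(k))$ is summable.

Let $y$ be the piecewise affine interpolation of $(y_k)$, and let $v(t)=M_t^0y_k$ for $t\in[k,k+1)$. On this interval,
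$$\|\dot y+v\|\le\|f_k\|+g(k),\qquad0\le\la y_k,v\ra\le\la y_k,v_k\ra+\rho g(k).$$
For $0<\tau<1$ and $(y',w')\in\gr M^0_t$, monotonicity and cocoercivity give
\begin{align*}
\tau\la y,w'\ra+\tau\la v,y'\ra-\la y',w'\ra&\le\tau\la y_k,v\ra+\tau\|y-y_k\|\|w'\|-(1-\tau)\alpha\|w'\|^2\\
&\le\la y_k,v\ra+\frac{\|y_{k+1}-y_k\|^2}{4\alpha(1-\tau)}.
\end{align*}
Thus $\tau y$ is admissible for $(M^0_t)$. By Proposition \ref{adm}, $y$ has the form \eqref{nf}, and its constant term $c_0$ satisfies $\tau c_0\in\zer(\lim M_t^0/\lambda)$. Letting $\tau\uparrow1$, we get $z_\infty+c_0\in\zer\mathcal A$.

(iv) Take a rotating triangle $(Y,W,\omega_j)$ for $(M_t^0)$ with integrable defect $\Delta$, where $Y=(a,Z)$ and $Z_\infty\ne0$. The weights $\alpha_k=\frac13(1+\re(e^{-i\theta_j}\xi^{-k}))$ are nonnegative with sum $1$. Put
$$y=\sum_k\alpha_kY^k=a+\frac1{\sqrt2}\re(e^{-i\theta_j}Z),\qquad w=\sum_k\alpha_kW^k.$$
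By \eqref{fourier}, $\dot y+w$ is integrable. For $(y',w')\in\gr M_t^0$ we have
$$\la y'-y,w'-w\ra=\sum_k\alpha_k\la y'-Y^k,w'-W^k\ra-\frac12\sum_{k,l}\alpha_k\alpha_l\la Y^k-Y^l,W^k-W^l\ra\ge-L\Delta$$
by Lemma \ref{tri}(i), with $L$ independent of $(y',w')$. Hence there is an integrable function $h$, the same for all trajectories $x$, such that
$$\frac d{dt}\|x-z-y\|^2\le h\,\big(1+\|x-z-y\|^2\big).$$
Consider the trajectory with $x(T)=z(T)+y(T)$. If $T$ is large, then $\sup_{t\ge T}\|x-z-y\|$ is as small as we wish. Since $F_{\omega_j}\perp F_{-\omega_j}$, we have $Z_\infty\cdot Z_\infty=0$, and so
$$y\cdot Z_\infty=a_\infty\cdot Z_\infty+\frac{\|Z_\infty\|^2}{2\sqrt2}e^{i\theta_j}+o(1).$$
Therefore $x\cdot Z_\infty$ has no limit when $T$ is large. The vector $Z_\infty$ is orthogonal to $\ran K_l$ for $l\ne j$, so this forces $a_j\ne0$.

Now let $A=\partial\Phi$ and let $D,B$ be gradients. For large $t$ we have $\lambda D+\lambda\beta B=\nabla\psi_t$, where $\psi_t$ is convex with a $2$-Lipschitz continuous gradient. Put $\Psi_t=\lambda\Phi+\psi_t$. The inclusion $M_tp-\nabla\psi_t(p)\in\lambda\partial\Phi(T_tp)$ and the descent lemma give
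$$\Psi_t(T_tp)\le\Psi_t(p')+\la M_tp,p-p'\ra\quad\forall p,p'\in\R^n.$$
Suppose that $m\ge1$, and take the triangle considered above. Use this inequality with $p=z+Y^k$ and $p'=T_t(z+Y^{k+1})$, and average over $k$. The values of $\Psi_t$ cancel, and we are left with
$$\la W,Y_+-Y\ra\le\frac13\sum_k\la W^k+u,W^{k+1}+u\ra\le2\|W\|^2+2\|u\|^2.$$
The right-hand side is integrable, because $\alpha\|W\|^2\le\la Y,W\ra=O(\Delta)$ and $u$ is integrable and tends to zero. By \eqref{turn}, the left-hand side equals $\frac{\sqrt3}2\omega_j\|Z\|^2+O(\Delta)$. Thus $\omega_j$ is integrable, a contradiction.

(v) Work in the structure of the semialgebraic sets. Each $\omega_j$ has a Puiseux expansion at infinity. Discarding its integrable tail changes $\theta_j$ by a convergent function, which only rotates $a_j$. This gives the form of the phases. Since $\omega_j$ is not integrable, $1/t=O(\omega_j)$. Theorem \ref{general}(iii) now yields the assertions on the logarithmic averages and on the case $q=1$.

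Let $q<1$. If $\pi_j\ne0$, then $t\omega_j(t)\to+\infty$, and \eqref{abel} gives
$$\int^T\lambda e^{i\theta_j}dt=O\Big(1+\frac{\lambda(T)}{\omega_j(T)}\Big)=o(T^{1-q}).$$
If $\pi_j=0$, then $e^{i\theta_j}=t^{i\kappa_j}$ with $\kappa_j>0$. Integrating, we obtain
$$\tilde x(T)=c+\sum_{j:\ \pi_j=0}\re\left[\frac{1-q}{1-q+i\kappa_j}\,T^{i\kappa_j}\,(a_j-iK_ja_j)\right]+o(1).$$
The terms of this sum lie in mutually orthogonal subspaces. Each of them runs around a circle, which degenerates only when $a_j=0$. This completes the proof.
\end{proof}

\begin{remark}
(a) Logarithmic phases do occur in \eqref{fb}. On $\R^3=\C\times\R$ let $Q=\{|\zeta|\le2\}\times[-1,1]$ and
$$F(\zeta,y)=\big((y^4+iy^3)\zeta,\ 25y-1\big).$$
On $Q$, the derivative of $F$ satisfies
$$\la F'(\zeta,y)(h,k),(h,k)\ra\ge y^4|h|^2-10y^2|h||k|+25k^2\ge0.$$
So $A=F+N_Q$ is maximally monotone \cite{rock}. Take $D=0$, $B(\zeta,y)=(0,y)$, $\lambda=(1+t)^{-7/10}$ and $\beta=(1+t)^{1/10}$. The solution set is $\{|\zeta|\le2\}\times\{0\}$, and all hypotheses of \cite{bc} hold except \eqref{hfitz}.

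The map $T_t$ sends the convex set $\{|\zeta|\le1\}\times[0,1]$ into itself, so this set is invariant under the flow. On it, $T_t(\zeta,y)=(\zeta_+,y_+)$ with
$$y_+=y+\frac{\lambda(25+\beta)}{1+25\lambda}\Big(\frac1{25+\beta}-y\Big),\qquad\zeta_+=\frac{\zeta}{1+\lambda(y_+^4+iy_+^3)}.$$
Start at $(1,0)$. The coefficient in the first formula is asymptotic to $t^{-3/5}$, and the derivative of $1/(25+\beta)$ is $O(t^{-11/10})$. A comparison argument for $\dot y=y_+-y$ gives $y=1/(25+\beta)+O(t^{-1/2})$, and hence $y_+=t^{-1/10}+O(t^{-1/5})$. Then $\dot\zeta=(-i/t+O(t^{-11/10}))\zeta$, so that
$$x(t)=(\zeta_*e^{-i\log t},0)+o(1)\quad\text{with }\zeta_*\ne0.$$
The averages $\tilde x$ diverge, whereas the logarithmic averages converge to the solution $0$.

(b) Several time scales can coexist. In Theorem \ref{multi}, take $\R^4=\C^2$, $A(\zeta_1,\zeta_2)=(-\zeta_2,\zeta_1)$ and $B(\zeta_1,\zeta_2)=(0,i\zeta_2)$. Here $\varphi_B(u,p)=+\infty$ for all $u\in C$ and $p\ne0$, so no choice of parameters satisfies \eqref{hfitz}. The eigenvectors of $A+\beta B$ give triangles with zero defect and frequencies $\frac12(\sqrt{\beta^2+4}\pm\beta)$. For $\beta(t)=t$, the phases can be taken to be $\frac12t^2+\log t$ and $\log t$.

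(c) Tameness cannot be omitted from Theorem \ref{general}. If $K$ is the rotation of the plane by a right angle and $M_t=(\cos t)K$, then every nonzero solution swings back and forth along an arc. Our results say nothing about unbounded trajectories or infinite-dimensional spaces, and they give no rate for the error term in \eqref{nf}.
\end{remark}

\end{document}
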